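# Discarding Features with Expected Gradients: A Spectral View of Global Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a feature may be discarded when its Expected Gradients (EG) attribution vanishes everywhere. We diagonalise the EG operators simultaneously, for every compactly supported baseline distribution. We deduce that the answer is yes for analytic networks, and also for smooth, Lipschitz and ReLU models when the baselines are sufficiently regular and have no gaps. For independent log-concave features we give a quantitative version. Gaps can reverse the answer: on two independent fair bits there is a smooth model that outputs the first bit, although EG gives that feature zero attribution at every point of the plane.

## 1 Introduction

Local attributions are routinely turned into global conclusions. One averages the absolute attribution of a feature over many inputs and discards the feature if the average is negligible. For neural networks a standard choice of attribution is Expected Gradients [6], which averages Integrated Gradients (IG) [15] over a distribution of baselines. A feature that the model ignores receives zero attribution. This is the Sensitivity(b) axiom of [15], and it passes to aggregate scores [12, Lemma 6]. Discarding a feature, however, relies on the converse.

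Bilodeau et al. [2] show that an attribution at a single input cannot certify such a conclusion. Bhattacharjee et al. [1] raise the global question and answer it for SHAP. Vanishing on the support of the data is not enough, but vanishing on the product of the marginal supports is. They also prove a robust version for the product of the marginals.

Their argument rests on the coalition structure of SHAP and does not cover path methods. For IG with one baseline the converse follows by differentiating along rays. With a distribution of baselines, the paths move the feature in opposite directions and their contributions can cancel. To our knowledge, the converse for EG has remained open even for the uniform distribution on a square.

In this work, we approach the question through the eigenvalues of the attribution operators. Write $K$ for the convex hull of the support of the baselines. We obtain the following answers.

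| Model | Baseline distribution | Does zero attribution imply irrelevance? |
|---|---|---|
| Analytic | Any compactly supported distribution | Yes (Theorem 2) |
| Smooth | Gapless, e.g. bounded density with connected support | Yes (Theorem 3) |
| Lipschitz | Smooth density, positive inside $K$ | Yes (Theorem 3) |
| ReLU | Density bounded above and below on $K$ | Yes (Theorem 4) |
| Smooth | Independent log-concave features, density bounded below | Yes, quantitatively (Theorem 5) |
| Smooth | Split by a balanced hyperplane, e.g. three or more generic points | No (Theorem 6) |

Section 2 defines the problem and diagonalises EG. Section 3 proves the positive results, chiefly by showing that the eigenfunctionals determine the model. Section 4 constructs the counterexamples and gives an exact criterion for a class of product distributions.

## 2 Expected Gradients as an Eigenvalue Problem

In this section, we define soundness and find the common eigenfunctionals of the EG operators. Throughout, $n\ge2$, $\mu$ is a compactly supported probability measure on $\mathbb R^n$, $K$ is the convex hull of its support, and $y\sim\mu$. Features are indexed by $j$, and $i$ is the imaginary unit. Smooth means $C^\infty$ on $\mathbb R^n$.

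**Definition 1.** The Expected Gradients attribution of feature $j$ is $\mathrm{EG}_jF=T_j(\partial_jF)$, where
$$T_jg(x)=\mathbb E\Big[(x_j-y_j)\int_0^1 g(tx+(1-t)y)\,dt\Big].$$
The aggregate score is $S_j(F)=\int|\mathrm{EG}_jF|\,d\mu$.

The function $\mathrm{EG}_jF$ is continuous if $F$ is $C^1$, or if $F$ is Lipschitz and $\mu$ has a density.

**Definition 2.** Let $K$ have non-empty interior. EG is *sound* on a class of models if, for every $F$ in the class and every $j$,
$$\mathrm{EG}_jF=0\text{ on }K\quad\Longrightarrow\quad\partial_jF=0\text{ almost everywhere on }K.$$

Since $K$ is convex, the conclusion says that $F|_K$ is a function of the other features. If $\operatorname{supp}\mu=K$, the hypothesis is simply $S_j(F)=0$.

For $k\ge1$, let $P_k$ be a Dirichlet process with parameter measure $k\mu$, and let $Z_k=\int z\,P_k(dz)\in K$ be its random mean. We use two classical facts.

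**D1.** Let $y\sim\mu$, $B\sim\mathrm{Beta}(k,1)$ and $Z_k$ be independent, and put $Z'=BZ_k+(1-B)y$. Then $Z'$ has the law of $Z_k$, and $\mathbb E[y\mid Z']=Z'$.

Indeed, draw $P$ with the law of $P_k$ and then draw $y$ from $P$. Given $y$, the measure $P$ is a Dirichlet process with parameter $k\mu+\delta_y$ [7], and so has the law of $BP_k+(1-B)\delta_y$ (see also [13]). Hence $(y,Z')$ is distributed as a sample from $P$ together with the mean of $P$.

**D2** (the Cifarelli–Regazzini, or Markov–Krein, identity [3]). For $\xi\in\mathbb R^n$ and small $u\in\mathbb C$,
$$\mathbb E(1-u\,\xi\cdot Z_k)^{-k}=\exp\big(-k\,\mathbb E\log(1-u\,\xi\cdot y)\big).$$

For a multi-index $\alpha\neq0$, define $\lambda_\alpha(F)=\mathbb E\,\partial^\alpha F(Z_{|\alpha|})$. Put $\lambda_0(F)=\mathbb EF(y)$.

**Theorem 1.** *For every smooth $F$, every $j$ and every $\alpha\ne0$,*
$$\lambda_\alpha(\mathrm{EG}_jF)=\frac{\alpha_j}{|\alpha|}\,\lambda_\alpha(F).\tag{1}$$
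*In particular, $\mathrm{EG}_1,\dots,\mathrm{EG}_n$ are simultaneously diagonalisable on polynomials, with eigenvalues independent of $\mu$.*

*Proof.* Let $k=|\alpha|$ and $z=tx+(1-t)y$. The Leibniz rule gives
$$\partial^\alpha\mathrm{EG}_jF(x)=\mathbb E\int_0^1\big[t(x_j-y_j)\,\partial_j\partial^\alpha F(z)+\alpha_j\,\partial^\alpha F(z)\big]\,t^{k-1}dt.$$
Substitute $x=Z_k$ and take expectations. The density of $B$ is $kt^{k-1}$, and $B(Z_k-y)=Z'-y$. Therefore
$$k\,\lambda_\alpha(\mathrm{EG}_jF)=\mathbb E\big[(Z'_j-y_j)\,\partial_j\partial^\alpha F(Z')\big]+\alpha_j\,\mathbb E\,\partial^\alpha F(Z').$$
By D1, the first term is zero and the second is $\alpha_j\lambda_\alpha(F)$.

Exchanging $x$ and $y$ shows that $\lambda_0(\mathrm{EG}_jF)=0$. For $|\gamma|\le|\alpha|$ we have $\lambda_\alpha(x^\gamma)=\alpha!$ if $\gamma=\alpha$, and $0$ otherwise. So the $\lambda_\alpha$ with $|\alpha|\le k$ form a basis of the dual of the polynomials of degree at most $k$. Each $\mathrm{EG}_j$ preserves this space, and the dual basis diagonalises them all. ∎

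*Remark 1.* If $\mu$ is a point mass, the $\lambda_\alpha(F)/\alpha!$ are Taylor coefficients, and (1) is the known rule by which IG divides a monomial among its variables [10]. The analogous tool for SHAP in [1] is the solvability of a Lie algebra generated by the value operators.

Define distributions $\kappa_\beta$, supported in $K$, by
$$\langle\kappa_\beta,g\rangle=\mathbb E\,\partial^\beta g(Z_{|\beta|+1}),$$
and let $\mathcal S$ be their complex linear span. Taking $\alpha=\beta+e_j$ in (1) gives
$$\langle\kappa_\beta,\partial_j\mathrm{EG}_jF\rangle=\frac{\beta_j+1}{|\beta|+1}\,\langle\kappa_\beta,\partial_jF\rangle.\tag{2}$$
Thus, if $\mathrm{EG}_jF$ and its derivatives vanish on $K$, then $\mathcal S$ annihilates $\partial_jF$.

## 3 Soundness of Expected Gradients

In this section, we show that $\mathcal S$ is large enough to determine $\partial_jF$. First, we find a complex coordinate in which the $\kappa_\beta$ become monomials. Second, we treat analytic, smooth, Lipschitz and ReLU models. Third, we pass from zero scores to small scores.

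### 3.1 A Conformal Coordinate for the Baselines

For $\xi\in\mathbb R^n$, write $I_\xi=\xi\cdot K=[m-2\ell,m+2\ell]$, where $m$ and $\ell$ depend on $\xi$. Let $\Omega$ be the open set of pairs $(\xi,\zeta)$ with $\zeta$ in the Riemann sphere and $\zeta\notin I_\xi$. The *Cauchy transform* of a distribution $h$ supported in $K$ is
$$C_h(\xi,\zeta)=\big\langle h,\ z\mapsto(\zeta-\xi\cdot z)^{-1}\big\rangle,\qquad(\xi,\zeta)\in\Omega.$$
Using the principal logarithm, define
$$v(\xi,\zeta)=\frac1{\zeta-m}\exp\Big(-\mathbb E\log\frac{\zeta-\xi\cdot y}{\zeta-m}\Big).$$
This is the branch of $\exp(-\mathbb E\log(\zeta-\xi\cdot y))$ that behaves like $1/\zeta$ at infinity. It is continuous on $\Omega$ and holomorphic in $\zeta$. By D2 and analytic continuation,
$$C_{\kappa_\beta}=|\beta|!\;\xi^\beta\,v^{|\beta|+1}.\tag{3}$$

**Proposition 1.** *For each $\xi$, the map $v(\xi,\cdot)$ is a conformal bijection onto a domain $D_\xi$ that is starlike about $0$. The map $(\xi,\zeta)\mapsto(\xi,v)$ is a homeomorphism from $\Omega$ onto an open set $\mathcal D\subset\mathbb R^n\times\mathbb C$.*

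*Proof.* If $\ell=0$, then $v=1/(\zeta-m)$ and $D_\xi=\mathbb C$. Otherwise, parametrise the complement of $I_\xi$ by $\zeta=m+\ell(w+1/w)$ with $|w|<1$. A point $q=m+2\ell\cos\theta$ of $I_\xi$ satisfies
$$\zeta-q=\frac{\ell}{w}(1-e^{i\theta}w)(1-e^{-i\theta}w).\tag{4}$$
Take $q=\xi\cdot y$, so that $\theta$ is random. Then $\ell v=w+O(w^2)$, and
$$\operatorname{Re}\frac{w\,\partial_wv}{v}=\frac12\sum_\pm\mathbb E\operatorname{Re}\frac{1+e^{\pm i\theta}w}{1-e^{\pm i\theta}w}\ge\frac{1-|w|}2>0.\tag{5}$$
Positivity of this real part is the classical criterion for a normalised holomorphic function on the disc to be injective with starlike image [4, Chapter 2]. The last claim follows from invariance of domain. ∎

From now on we regard functions on $\Omega$ as functions of $(\xi,v)$, and $w$ always denotes the disc coordinate above. Let $N=v\,\partial_v$. Since $\partial_\zeta v=-C_\mu v$, we have
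$$\partial_\zeta=-C_\mu N.\tag{6}$$

Call $\varphi:\mathcal D\to\mathbb C$ *admissible* if it is continuous, holomorphic in $v$, and has a Taylor series $\sum_{k\ge0}c_k(\xi)v^{k+1}$ in which $c_k$ is a homogeneous polynomial of degree $k$.

Every $C_h$ is admissible. To see this, put $u=1/\zeta$. Near $u=0$,
$$C_h=\sum_{k\ge0}\langle h,(\xi\cdot z)^k\rangle u^{k+1},\qquad v=u\exp\sum_{k\ge1}\frac{u^k}{k}\,\mathbb E(\xi\cdot y)^k.$$
Both series have the required form in $u$, and this form is preserved by inverting the second series and substituting it into the first.

The Taylor series need not converge on all of $D_\xi$. We therefore use the classical method of summation in a starlike domain [8, Chapter VIII]. By Runge's theorem, there are polynomials $q_l(\tau)=\sum_kq_{l,k}\tau^k$ converging to $1/(1-\tau)$ locally uniformly on $\mathbb C\setminus[1,\infty)$. Put
$$M_l\varphi=\sum_kq_{l,k+1}\,c_k(\xi)\,v^{k+1}.$$

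**Proposition 2.** *If $\varphi$ is admissible, then $M_l\varphi\to\varphi$ uniformly on compact subsets of $\mathcal D$.*

*Proof.* Fix a compact subset of $\mathcal D$. By Proposition 1, there is a closed $\epsilon$-neighbourhood $\Sigma$ of $[0,1]$ in $\mathbb C$ such that $(\xi,\sigma v)\in\mathcal D$ for all $\sigma\in\Sigma$ and all $(\xi,v)$ in this subset. The residue theorem gives
$$M_l\varphi(\xi,v)=\frac1{2\pi i}\oint_{\partial\Sigma}\varphi(\xi,\sigma v)\,q_l(1/\sigma)\,\frac{d\sigma}\sigma.$$
On $\partial\Sigma$ we have $q_l(1/\sigma)/\sigma\to1/(\sigma-1)$ uniformly. Cauchy's formula completes the proof. ∎

For $0<r\le1$, the function $(M_l\varphi)(\xi,rv)$ is a finite combination of the monomials $\xi^\beta v^{|\beta|+1}$. Replacing each monomial by $\kappa_\beta/|\beta|!$ defines a distribution
$$h_{l,r}[\varphi]\in\mathcal S.$$
By (3), its Cauchy transform is $(M_l\varphi)(\xi,rv)$.

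### 3.2 Analytic Networks

Networks built from affine maps, products, tanh, softplus, GELU and softmax are real-analytic. For these, no further condition on the baselines is needed.

**Theorem 2.** *Let $F$ be real-analytic on $\mathbb R^n$. If $\mathrm{EG}_jF$ vanishes on a non-empty open set, then $\partial_jF\equiv0$.*

*Proof.* The function $\mathrm{EG}_jF$ is real-analytic, so it vanishes identically. By (2), $\mathcal S$ annihilates $g=\partial_jF$.

We write $g$ as a superposition of Cauchy kernels. Rescale so that $K\subset\{|x|\le1/2\}$. Choose $d\in\{n,n+1\}$ odd and regard $g$ as a function on $\mathbb R^d$. The Radon transform of its restriction to the unit ball is
$$R(\omega,p)=(1-p^2)^{(d-1)/2}\int_{u\perp\omega,\,|u|\le1}g\big(p\omega+\sqrt{1-p^2}\,u\big)\,du.$$
This extends holomorphically in $p$ to a complex neighbourhood of $[-3/4,3/4]$, uniformly in $\omega\in S^{d-1}$. Radon's inversion formula in odd dimension, which holds for compactly supported distributions [9, Chapter I], gives
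$$g(x)=c_d\int_{S^{d-1}}\partial_p^{d-1}R(\omega,\omega\cdot x)\,d\omega,\qquad|x|<3/4.$$
Apply Cauchy's formula in $p$ on a fixed contour around $[-3/4,3/4]$, and let $\xi$ be the projection of $\omega$ to $\mathbb R^n$. We obtain a finite complex measure $\nu$, compactly supported in $\Omega$, such that $g(x)=\int(\zeta-\xi\cdot x)^{-1}d\nu$ near $K$.

For any distribution $h$ supported in $K$, Proposition 2 now yields
$$\langle h,g\rangle=\int C_h\,d\nu=\lim_l\int M_lC_h\,d\nu=\lim_l\big\langle h_{l,1}[C_h],g\big\rangle=0.$$
Taking for $h$ the derivatives of a point mass shows that the Taylor series of $g$ at a point of $K$ is zero. Hence $g\equiv0$. ∎

### 3.3 Smooth, Lipschitz and ReLU Networks

Without analyticity, the approximation must be controlled up to the boundary of $D_\xi$. This is where the geometry of the baselines enters.

**Definition 3.** The measure $\mu$ is *gapless* if there are constants $C,a>0$ such that, for every unit vector $\xi$:

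1. the support of $\xi\cdot y$ is the whole interval $I_\xi$;
2. $\mathbb P(|\xi\cdot y-p|\le\delta)\le C\delta^a$ for all $p\in\mathbb R$ and $\delta>0$.

Any bounded density with connected support is gapless. The second condition forces $K$ to have non-empty interior, so $\ell$ lies between two positive constants when $|\xi|=1$. Let $Q_\xi:[0,1]\to I_\xi$ denote the quantile function of $\xi\cdot y$.

**Proposition 3.** *Let $\mu$ be gapless and $\xi\ne0$. Then $D_\xi=\{se^{i\theta}:0\le s<\rho(\xi,\theta)\}$, where $\rho$ is the continuous positive function given by*
$$\rho\big(\xi,\pm\pi(1-u)\big)=\exp\Big(-\int_0^1\log|Q_\xi(u)-Q_\xi(u')|\,du'\Big),\qquad u\in[0,1].\tag{7}$$

*Proof.* By the second condition, $\xi\cdot y$ has no atoms, and $\log|\zeta-\xi\cdot y|$ is uniformly integrable locally in $(\xi,\zeta)$. Hence $v$ extends from $\operatorname{Im}\zeta>0$ to $\operatorname{Im}\zeta\ge0$, jointly continuously in $(\xi,\zeta)$. Its value at $p\in I_\xi$ is
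$$\exp\big(-\mathbb E\log|p-\xi\cdot y|-i\pi\,\mathbb P(\xi\cdot y>p)\big).$$
The values from the lower half-plane are the complex conjugates. Thus $D_\xi$ is bounded, and each of its boundary points is one of these values.

By the first condition, $p\mapsto\mathbb P(\xi\cdot y\le p)$ is a homeomorphism from $I_\xi$ onto $[0,1]$. It is jointly continuous in $(\xi,p)$, so its inverse $Q_\xi(u)$ is jointly continuous as well. Each ray from $0$ therefore contains exactly one of the values above, whose modulus is (7). Since $D_\xi$ is starlike, the claim follows. ∎

**Proposition 4.** *Let $\mu$ be gapless and let $\varphi$ be admissible. Suppose that $|\varphi|\le A(1-|w|)^{-c}$ for $|\xi|=1$, where $A>0$ and $c\ge0$. Then, for each $r<1$ and all sufficiently large $l$,*
$$\big|\widehat{h_{l,r}[\varphi]}(\eta)\big|\le C_{K,c}\,A\,(1+|\eta|)^c,\qquad\eta\in\mathbb R^n.$$
*If $\varphi=C_h$, these Fourier transforms converge pointwise to $\hat h$ as $l\to\infty$ and then $r\to1$. Consequently $\langle h_{l,r}[C_h],g\rangle\to\langle h,g\rangle$ for every smooth $g$.*

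*Proof.* Multiplication of $v$ by $r$ induces a holomorphic self-map of the $w$-disc fixing $0$. By the Schwarz lemma it does not increase $|w|$, so $\varphi(\xi,rv)$ obeys the same bound as $\varphi$.

By Proposition 3, the set $\{(\xi,rv):|\xi|=1,\ v\in D_\xi\}$ is relatively compact in $\mathcal D$. Proposition 2 therefore gives, for large $l$,
$$|(M_l\varphi)(\xi,rv)|\le2A(1-|w|)^{-c},\qquad|\xi|=1.\tag{8}$$

For any distribution $h$ supported in $K$, Cauchy's formula and integration by parts give
$$(it)^k\,\hat h(t\xi)=\frac1{2\pi i}\oint e^{-it\zeta}\,\partial_\zeta^kC_h(\xi,\zeta)\,d\zeta,\tag{9}$$
where the contour surrounds $I_\xi$. Choose the ellipse $|w|=1-1/(2+|t|)$. Its length and the quantity $|t\operatorname{Im}\zeta|$ on it are bounded in terms of $K$. The required estimate follows from (8) and (9) with $k=0$.

Pointwise convergence follows from (9) on a fixed contour and Proposition 2. For the last claim, multiply $g$ by a cut-off equal to $1$ near $K$ and apply dominated convergence on the Fourier side. ∎

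**Theorem 3.**

*(a) If $\mu$ is gapless, then EG is sound on smooth models.*

*(b) If $\mu$ has a smooth density that is positive on the interior of $K$, then EG is sound on Lipschitz models.*

*Proof.* (a) Since $K$ is the closure of its interior, all derivatives of $\mathrm{EG}_jF$ vanish on $K$. By (2), $\mathcal S$ annihilates $\partial_jF$. For $x\in K$, equation (4) gives $|C_{\delta_x}|\le\ell^{-1}(1-|w|)^{-2}$. Proposition 4 then shows that
$$\partial_jF(x)=\lim_{r\to1}\lim_{l\to\infty}\big\langle h_{l,r}[C_{\delta_x}],\partial_jF\big\rangle=0.$$

(b) Let $|\xi|=1$. The density of $\xi\cdot y$ is smooth, jointly with $\xi$, and positive inside $I_\xi$. Hence $C_\mu$ and all its $\zeta$-derivatives are bounded and extend continuously to each closed half-plane.

The extension of $C_\mu$ has no finite zero. Its imaginary part is non-zero off the real axis and inside $I_\xi$, and at the remaining real points it is an integral of constant sign. So $1/C_\mu$ is bounded for bounded $\zeta$, uniformly in $\xi$.

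By (3) and (6), all $\zeta$-derivatives of $C_{\kappa_\beta}$ are bounded. By (9), $\kappa_\beta$ is a smooth function supported in $K$. Apply (2) to mollifications of $F$, move $\partial_j$ onto $\kappa_\beta$ on the left, and pass to the limit by bounded convergence. This gives
$$-\int\partial_j\kappa_\beta\;\mathrm{EG}_jF=\frac{\beta_j+1}{|\beta|+1}\int\kappa_\beta\,\partial_jF.$$
Thus $\mathcal S$ annihilates the bounded function $\partial_jF$.

Let $h$ be a smooth function supported in the interior of $K$. All $\zeta$-derivatives of $C_h$ are bounded. By (6), each admissible function $N^kC_h$ is bounded for bounded $\zeta$, and hence everywhere by the maximum principle.

The operator $N$ commutes with $M_l$ and with dilation of $v$. Apply (8), with $c=0$, to $N^kC_h$ for $0\le k\le n+1$, and convert back to $\zeta$-derivatives by (6). For large $l$, the Cauchy transform of $h_{l,r}[C_h]$ and its first $n+1$ derivatives are then bounded independently of $l$ and $r$. By (9),
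$$\big|\widehat{h_{l,r}[C_h]}(\eta)\big|\le C(1+|\eta|)^{-n-1}.$$
Together with the pointwise convergence in Proposition 4, this shows that $h_{l,r}[C_h]\to h$ uniformly. Hence $\int h\,\partial_jF=0$ for every such $h$. ∎

Part (b) includes ReLU networks, but it excludes the uniform distribution on a box. A direct argument covers that case.

**Theorem 4.** *Let $\mu$ have a density bounded above and below by positive constants on $K$. Then EG is sound on continuous piecewise affine models with finitely many pieces, and in particular on ReLU networks.*

*Proof.* The function $g=\partial_jF$ is constant on the cells of a finite hyperplane arrangement. Suppose that it jumps by $J\neq0$ across a facet that meets the interior of $K$ and lies in $\{\xi\cdot z=p\}$, where $|\xi|=1$ and $\xi\ne\pm e_j$. Take $x$ interior to $K$ and in the relative interior of the facet. Write
$$g=c+J\,\mathbf 1_{\{\xi\cdot z>p\}}+g_0,$$
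where $g_0=0$ near $x$. We compare $T_jg$ at $x+\delta\xi$ and at $x$, as $\delta\downarrow0$.

The constant contributes $O(\delta)$ to the difference, and so does $g_0$. To see the latter, put $z=tx+(1-t)y$. For small $\delta$, the inequality $g_0(z+t\delta\xi)\ne g_0(z)$ forces $z$ to lie outside a fixed neighbourhood of $x$ and within $\delta$ of the arrangement. The first condition bounds $1-t$ below, so that $z$ has bounded density. The second then has probability $O(\delta)$.

Put $b=p-\xi\cdot y$. The fraction of the segment $[y,x+\delta\xi]$ lying above the hyperplane is $1$ if $b<0$, and $\delta/(\delta+b)$ if $b>0$. Since $T_jg=0$ on $K$,
$$0=J\delta\,\mathbb E\,\frac{(x_j-y_j)\mathbf 1_{\{b>0\}}}{\delta+b}+O(\delta).$$
As $\xi\neq\pm e_j$, there are two such points $x$ with different $j$-th coordinates. Subtracting their equations shows that $\mathbb E[\mathbf 1_{\{b>0\}}/(\delta+b)]$ stays bounded. This is false, because the density of $b$ is bounded below near $0$.

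Hence, inside $K$, the function $g$ jumps only across hyperplanes on which $z_j$ is constant. By convexity, $g(z)=f'(z_j)$ almost everywhere on $K$ for some continuous piecewise affine $f$. Then $0=T_jg(x)=f(x_j)-\mathbb Ef(y_j)$ on $K$, so $g=0$ there. ∎

### 3.4 Small Scores for Log-Concave Features

In practice a score is small rather than zero. Some control of the derivatives of the model is then necessary. For the uniform distribution on a square, the models $x_1\cos(kx_2)$ have $S_1=O(k^{-1}\log k)$, yet they depend strongly on $x_1$. With such control, we obtain a bound whose exponent is arbitrarily close to $1$.

**Theorem 5.** *Let $\mu$ be a product of log-concave densities, each supported on a compact interval and bounded below there by a positive constant. Then every smooth $F$ satisfies*
$$\sup_K|\partial_jF|\le C_1\,\|\mathrm{EG}_jF\|_{C^{n+7}(K)}.\tag{10}$$
*Moreover, for every integer $M>n+7$,*
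$$\sup_K|\partial_jF|\le C_2\,S_j(F)^{\vartheta}\,\|F\|_{C^{M+1}(K)}^{1-\vartheta},\qquad\vartheta=\frac{M-n-7}{M+n}.$$
*Here $C_1$ depends only on $\mu$, and $C_2$ only on $\mu$ and $M$.*

*Proof.* The measure $\mu$ is gapless. For $\tau\in[0,1]$, let $\xi^\tau$ be $\xi$ with its $j$-th coordinate multiplied by $\tau$. We first show that
$$D_\xi\subset D_{\xi^\tau}.\tag{11}$$
Write $\xi^\tau\cdot y=\tau X+Y$ with $X=\xi_jy_j$. If $X$ or $Y$ is identically zero, (11) is trivial or follows by scaling. Otherwise $X$ and $Y$ are independent with bounded log-concave densities. Differentiating the identity $\mathbb P(\tau X+Y\le Q_{\xi^\tau}(u))=u$ gives
$$\frac{d}{d\tau}Q_{\xi^\tau}(u)=\mathbb E\big[X\mid\tau X+Y=Q_{\xi^\tau}(u)\big],\qquad\tau>0,\ 0<u<1.$$
By Efron's theorem [5], the conditional mean of one of two independent log-concave variables, given their sum, is non-decreasing in the sum. So the right-hand side is non-decreasing in $u$, and every spacing $|Q_{\xi^\tau}(u)-Q_{\xi^\tau}(u')|$ is non-decreasing in $\tau$. Formula (7) gives (11).

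Fix $x\in K$ and let $\varphi=C_{\delta_x}$. For $\xi\neq0$, equations (4) and (5) give
$$|v|\ge\frac{|w|}{4\ell},\qquad|C_\mu|=\frac{|w|}{\ell\,|1-w^2|}\Big|\frac{w\,\partial_wv}{v}\Big|\ge\frac{|w|(1-|w|)}{4\ell}.$$
By (6) and (4), it follows that
$$|N\varphi|=\frac1{|C_\mu|\,|\zeta-\xi\cdot x|^2}\le16\,|v|\,(1-|w|)^{-5}.$$

In view of (11), we may define an admissible function
$$\tilde\varphi(\xi,v)=\int_0^1(N\varphi)(\xi^\tau,v)\,d\tau.$$
For $\tau>0$, the inclusion (11) induces a self-map of the $w$-disc fixing $0$, which does not increase $|w|$. Also, $v$ is bounded for $|\xi|=1$ by Proposition 3. Hence $|\tilde\varphi|\le A(1-|w|)^{-5}$ for $|\xi|=1$, with $A$ independent of $x$.

Passing from $\varphi$ to $\tilde\varphi$ multiplies the coefficient of $\xi^\beta v^{|\beta|+1}$ by $(|\beta|+1)/(\beta_j+1)$. This is the reciprocal of the eigenvalue in (2). Therefore
$$\big\langle h_{l,r}[\varphi],\partial_jF\big\rangle=\big\langle h_{l,r}[\tilde\varphi],G\big\rangle$$
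for any smooth compactly supported $G$ that equals $\partial_j\mathrm{EG}_jF$ on $K$. Applying Proposition 4 to both sides gives
$$|\partial_jF(x)|\le C\int(1+|\eta|)^5\,|\hat G(\eta)|\,d\eta.$$
Stein's extension operator for the box $K$ is bounded on all Sobolev spaces simultaneously [14, Chapter VI]. Followed by a fixed cut-off, it supplies a smooth $G$ with $\|G\|_{C^{n+6}}\le C\|\mathrm{EG}_jF\|_{C^{n+7}(K)}$. Since $|\hat G(\eta)|\le C\|G\|_{C^{n+6}}(1+|\eta|)^{-n-6}$, this proves (10).

Lastly, apply the Gagliardo–Nirenberg inequality [11]
$$\|f\|_{C^{n+7}(K)}\le C\|f\|_{L^1(K)}^{\vartheta}\|f\|_{C^M(K)}^{1-\vartheta}$$
to $f=\mathrm{EG}_jF$. The lower bound on the density gives $\|f\|_{L^1(K)}\le CS_j(F)$. Differentiation under the integral gives $\|f\|_{C^M(K)}\le C\|F\|_{C^{M+1}(K)}$. ∎

## 4 Expected Gradients on Separated Data

In this section, we show that a gap in the baselines can hide a feature completely. Our examples have zero attribution on all of $\mathbb R^n$. So, in contrast with SHAP [1], no enlargement of the set of explained inputs can detect them.

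**Definition 4.** A *balanced hyperplane* for feature $j$ is the zero set of an affine function $a$ that has no zero on $\operatorname{supp}\mu$ and satisfies
$$\mathbb E\frac1{a(y)}=\mathbb E\frac{y_j}{a(y)}=0.$$

Such a hyperplane has baselines on both sides, so it violates the first condition of Definition 3.

**Theorem 6.** *Suppose that $y_j$ is not constant and that there is a balanced hyperplane for feature $j$. Then there is a smooth $F$ with $\partial_jF>0$ on $\operatorname{supp}\mu$ and $\mathrm{EG}_jF\equiv0$ on $\mathbb R^n$.*

*Proof.* Put $a_{p,s}(z)=a(z)+p+sz_j$, with $(p,s)$ in a disc about $0$ so small that $a_{p,s}$ stays away from zero on $\operatorname{supp}\mu$. Let
$$U(p,s)=\mathbb E\log|a_{p,s}(y)|.$$
Balance says that $\nabla U(0)=0$. The Hessian of $U$ is negative definite, because $y_j$ is not constant. Hence $U$ has a strict maximum at $0$. We can therefore choose a smooth $\Phi\ge0$ such that $\psi=\Phi(U)$ is non-zero and compactly supported in the disc. Extend $\psi$ by zero. By construction,
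$$\partial_p\psi\,\partial_sU-\partial_s\psi\,\partial_pU=0.\tag{12}$$

For $\epsilon>0$, define
$$g_\epsilon(z)=\iint\frac{\psi(p,s)\,dp\,ds}{(a_{p,s}(z)+i\epsilon)^2}=-\iint(\partial_p^2\psi)\big(q-a(z)-sz_j,\,s\big)\log(q+i\epsilon)\,dq\,ds.$$
The second expression shows that $g_\epsilon$ converges locally uniformly, as $\epsilon\downarrow0$, to a smooth function $g$. The first shows that $g=\iint\psi\,a_{p,s}^{-2}>0$ on $\operatorname{supp}\mu$.

Write $A=a_{p,s}+i\epsilon$ and $\Lambda_x(p,s)=\log A(x)$. Since $A$ is affine and has no real zero,
$$(x_j-y_j)\int_0^1\frac{dt}{A(tx+(1-t)y)^2}=\frac{x_j-y_j}{A(x)A(y)}=\partial_s\Lambda_x\,\partial_p\Lambda_y-\partial_p\Lambda_x\,\partial_s\Lambda_y.$$
Put $U_\epsilon=\mathbb E\Lambda_y$. Averaging over $y$, integrating against $\psi$ and integrating by parts, we obtain
$$T_jg_\epsilon(x)=\iint\Lambda_x\,\big(\partial_p\psi\,\partial_sU_\epsilon-\partial_s\psi\,\partial_pU_\epsilon\big)\,dp\,ds.$$
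As $\epsilon\downarrow0$, the function $\Lambda_x$ stays bounded in $L^1$ of the disc, and $\nabla U_\epsilon\to\nabla U$ uniformly. By (12), $T_jg(x)=0$ for every $x$. Take $F$ to be a smooth antiderivative of $\operatorname{Re}g$ in the $j$-th variable. ∎

The first consequence concerns empirical baseline distributions.

**Corollary 1.** *Suppose that $\operatorname{supp}\mu$ is finite and contains three non-collinear points with distinct $j$-th coordinates. Then the conclusion of Theorem 6 holds.*

*Proof.* Choose a linear function $b$ that is not an affine function of $z_j$ on the three points. Each baseline $y$ defines a line $\{(p,s):b(y)+p+sy_j=0\}$. The lines of the three points bound a triangle, so the arrangement of all the lines has a bounded cell. The function $\mathbb E\log|b(y)+p+sy_j|$ tends to $-\infty$ at the boundary of this cell, and so has a critical point $(p,s)$ inside it. Then $a=b+p+sz_j$ defines a balanced hyperplane. ∎

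The hidden feature may even determine the prediction on the data.

**Corollary 2.** *Let $\mu$ be uniform on $\{-1,1\}^2$. There is a smooth $F$ such that $F(y)=y_1$ at all four data points and $\mathrm{EG}_1F\equiv0$ on $\mathbb R^2$.*

*Proof.* The function $a(z)=z_2$ defines a balanced hyperplane. In the proof of Theorem 6, take the disc inside $\{|p|+|s|<1\}$. The function $U$, and hence $\psi$, is even in $p$. Therefore
$$F(1,\sigma)-F(-1,\sigma)=2\iint\frac{\psi(p,s)}{(\sigma+p)^2-s^2}\,dp\,ds$$
is the same positive number for $\sigma=1$ and $\sigma=-1$. Rescale $F$ so that this number is $2$, and subtract a suitable affine function of $z_2$. Neither operation affects the identity $\mathrm{EG}_1F\equiv0$. ∎

By completeness, EG assigns the whole prediction of this model to the second bit, which is independent of the output.

*Remark 2.* The models of Theorem 6 can be approximated in $C^M(K)$ by polynomials. Hence, for these baselines, Theorem 2 has no quantitative form like Theorem 5.

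Finally, we return to product distributions, the setting of the robust theorem for SHAP in [1].

**Corollary 3.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_n$. Suppose that the support of each $\mu_k$ is a finite union of non-degenerate compact intervals, on which it has a density bounded above and below by positive constants. Then EG is sound on smooth models if and only if the support of every $\mu_k$ is a single interval.*

*Proof.* If every support is an interval, then $\mu$ is gapless and Theorem 3 applies. Otherwise some $\operatorname{supp}\mu_k$ has a gap. As $p$ crosses the gap, $\mathbb E[1/(y_k-p)]$ runs continuously from $-\infty$ to $+\infty$, so it has a zero $p$. By independence, $a(z)=z_k-p$ defines a balanced hyperplane for every feature $j\ne k$. Apply Theorem 6. ∎

## 5 Conclusion

The EG operators were diagonalised for every compactly supported baseline distribution, using the means of Dirichlet processes. We showed that vanishing attribution justifies discarding a feature for analytic networks, and for smooth, Lipschitz and ReLU models under explicit conditions on the baselines. For independent log-concave features, small scores were shown to control the partial derivative. A balanced gap, which generic finite baseline sets possess, allows a smooth model to hide a feature at every input.

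Our constants depend on the dimension, and we have not treated unbounded baselines or sampling error. It also remains open whether, for smooth models and general baselines, a balanced hyperplane is the only obstruction to soundness.
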